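# How local can optimal Petrov–Galerkin weighting functions be? A Péclet law for constant-coefficient advection–diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal weighting functions make a Petrov–Galerkin method return the best approximation in a chosen norm. For one-dimensional advection–diffusion with linear elements and the $H^1_0$ norm, they have a basis supported on two elements, whatever the mesh Péclet number $\mathrm{Pe}$. We determine what replaces this fact in dimension $d\ge2$. We treat constant coefficients on a cube with Dirichlet conditions, quasi-uniform finite element or spline spaces, and the $L^2$ and $H^1$ norms.

Suppose that $\mathrm{Pe}$ and the inverse mesh size $1/h$ are large, that $1/h$ is at most polynomial in $\mathrm{Pe}$, and that the best approximation must be reproduced to within a sufficiently high fixed power of $1/\mathrm{Pe}$. For all flow directions outside a set of arbitrarily small measure, the least possible mean streamwise length of the weighting functions is then
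$$\min\{1,\ h\,\mathrm{Pe}^{(d-1)/(d+1)}\},$$
up to logarithmic factors. The lower bound applies to every method that reads the source through weighting functions, including operator networks. It rules out Péclet-uniform exponential decay of the variational multiscale weighting functions, even for the $H^1_0$ projector. For Lagrange elements on uniform meshes and most directions, we attain the bound with explicit weighting functions. Away from the outflow boundary, these are supported in thin tubes.

## 1 Introduction

Several operator networks are modelled on variational methods. They test the source against a family of weighting functions and convert the resulting numbers into coefficients of a trial basis [6, 16]. In the PG-VarMiON of Charles et al. [6], the network learns the *optimal* weighting functions, for which the output is the best approximation in a prescribed norm. These solve global adjoint problems. To use them with a large finite element space, whether they are learned or computed, one wants a basis of their span with small supports.

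In one dimension such bases go back to Hemker [8]; see also Barrett and Morton [3] and, recently, Bacuta [1]. Loula, Hughes and Franca [13] treated the Timoshenko beam. As recounted in [6], the approach lost momentum because the constructions did not carry over to general multidimensional problems. Barbone and Harari [2] obtained local weighting functions by accepting approximate optimality. The discontinuous Petrov–Galerkin method [7] has local optimal test functions, but for a norm that depends on the equation.

Hughes and Sangalli [9] approached locality through the fine-scale Green's function. Their two-dimensional computations showed strong localization for the $H^1_0$ projector, though not for the $L^2$ projector. This suggested that optimality and locality might be compatible when advection dominates. For diffusion problems and suitable local projectors, Målqvist and Peterseim [14] proved exponential decay on the scale $h$. For two-dimensional advection–diffusion and an interpolation projector, Li, Peterseim and Schedensack [12] justified patches of streamwise length $h\,\mathrm{Pe}$, up to logarithms. Bonizzoni, Freese and Peterseim [17] searched numerically for better localized bases of a related space. To our knowledge, neither the smallest possible length nor a lower bound that grows with $\mathrm{Pe}$ and covers all bases was known.

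In this paper we determine that length, up to logarithms, for the model problem of Section 2. Put
$$\beta=\frac{d-1}{d+1}.$$
We prove three results for large $\mathrm{Pe}$ and a tolerance $\varepsilon$.

1. On every sufficiently fine quasi-uniform mesh, for most flow directions and small $\varepsilon$, the mean length is at least $h\min\{\mathrm{Pe}^\beta,h^{-1},\varepsilon^{-\gamma}\}$ up to logarithms, with a fixed $\gamma>0$ (Theorem 3.2).
2. On every quasi-uniform mesh and for every direction, mean length $Ch\,\mathrm{Pe}^\beta\log(\mathrm{Pe}/h\varepsilon)$ suffices, with one weighting function per trial function (Theorem 4.2).
3. For Lagrange elements on uniform meshes and most directions, the same length is attained explicitly. Away from the outflow boundary, the supports are only logarithmically many elements wide (Theorem 5.3).

Thus the exponent is $1/3$ in two dimensions and $1/2$ in three. The following heuristic explains it. Over a distance of $\ell$ elements, diffusion removes cross-stream detail finer than $h\sqrt{\ell/\mathrm{Pe}}$. This leaves $(\mathrm{Pe}/\ell)^{(d-1)/2}$ degrees of freedom in the cross-section of one element. About $\ell$ trial functions are available to cancel them, and the two numbers balance at $\ell=\mathrm{Pe}^\beta$.

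The proofs borrow several ideas. The lower bound uses the vertex expansion of the Fourier transform of a polytope [5] and averaging over projections in the manner of Marstrand [15]. The general upper bound combines the Caccioppoli iteration of Bebendorf and Hackbusch [4] with the minimal-span bases of coding theory [10]. The explicit formula uses a regularized determinant of the kind found in Floquet theory [11].

Section 2 formulates the problem. Section 3 proves the lower bound, and Section 4 proves the matching upper bound. Section 5 contains the explicit construction, and Section 6 concludes.

## 2 Problem Formulation

Let $\Omega=(0,1)^d$ with $d\ge2$. For constants $\kappa>0$ and $\mathbf c\in\mathbb R^d$, $|\mathbf c|=1$, consider
$$\mathcal Lu:=-\kappa\Delta u+\mathbf c\cdot\nabla u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$
The bilinear form is $a(u,w)=\kappa(\nabla u,\nabla w)+(\mathbf c\cdot\nabla u,w)$. Norms of functions are $L^2$ norms unless marked otherwise. Sets of directions are measured by normalized surface measure.

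### 2.1 Optimal Petrov–Galerkin formulation

**Assumption 2.1.** For a constant $C_0$ and a mesh size $h\le 1/(4C_0)$, the trial space $\bar V\subset H_0^1(\Omega)$ and its basis $\phi_1,\dots,\phi_N$ have the following properties.

- The $\phi_i$ are piecewise polynomials of degree at most $C_0$ on a conforming simplicial mesh. The elements have diameter at most $C_0h$ and inradius at least $h/C_0$.
- Each $\phi_i$ is supported within distance $C_0h$ of a point $x_i\in\Omega$. Every ball of radius $C_0h$ in $\Omega$ contains the support of some $\phi_i$.
- $C_0^{-1}|\alpha|\le\|\sum_i\alpha_i\phi_i\|\le C_0|\alpha|$ for all $\alpha\in\mathbb R^N$.

Thus $N\asymp h^{-d}$. Tensor-product elements and splines are included by subdividing their cells. The mesh Péclet number is $\mathrm{Pe}=h/\kappa$.

For any $\vartheta\in[0,1]$, let
$$(v,w)_\dagger=(1-\vartheta)(v,w)+\vartheta h^2(\nabla v,\nabla w).$$
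Up to a factor, this covers the $L^2$, $H^1_0$ and $H^1$ inner products. Let $\mathcal P$ be the corresponding orthogonal projector onto $\bar V$, and let $M_{ij}=(\phi_j,\phi_i)_\dagger$.

The optimal weighting functions $\psi_i\in H_0^1(\Omega)$ are defined by
$$a(v,\psi_i)=(v,\phi_i)_\dagger\qquad\forall\,v\in H^1_0(\Omega). \tag{2.2}$$
Their span is denoted by $V^\dagger$. Taking $v=u$ shows that the coefficient vector of $\mathcal Pu$ is $M^{-1}[(f,\psi_i)]_i$.

### 2.2 Localized weighting functions

**Definition 2.2.** Let $0<\varepsilon\le\frac12$.

1. A finite family $\{w_j\}\subset L^2(\Omega)$ is *$\varepsilon$-sufficient* if $\|\mathcal Pu\|\le\varepsilon h\|f\|$ whenever $(f,w_j)=0$ for all $j$.
2. A family of exactly $N$ functions $w_j\in H_0^1(\Omega)$ is *$\varepsilon$-optimal* if, for every $f\in L^2(\Omega)$, the equations $a(\tilde u,w_j)=(f,w_j)$ have a unique solution $\tilde u\in\bar V$, and $\|\tilde u-\mathcal Pu\|\le\varepsilon h\|f\|$.

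Suppose that some map, linear or not, recovers $\mathcal Pu$ from the numbers $(f,w_j)$ with error at most $\varepsilon h\|f\|$. It must send zero data to zero, so the family is $\varepsilon$-sufficient. This applies to $\varepsilon$-optimal families. It also applies to a PG-VarMiON with exact integration, followed by any decoder.

The *patch* of $w$ is the union of the elements on which $w$ is not almost everywhere zero. Let $\operatorname{len}(w)$ be the measure of the image of the patch under $x\mapsto\mathbf c\cdot x$. The *mean length* of a family is
$$\bar L=\frac1N\sum_j\operatorname{len}(w_j).$$
Note that $\operatorname{len}(w)$ is at most the diameter of the patch, and at most $C_0h$ times its number of elements. A lower bound on $\bar L$ therefore bounds both of these quantities on average.

### 2.3 Scaling and two preliminary estimates

Theorems and corollaries are stated in the original units. In lemmas, proofs and constructions, we measure length in units of $h$ and renormalize the $\phi_i$. Then
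$$\Omega=(0,n)^d,\qquad n=1/h,\qquad\kappa=1/\mathrm{Pe}.$$
The factors $h$ disappear from $(\cdot,\cdot)_\dagger$ and from Definition 2.2, and $\|\phi_i\|_{H^1}\le C$.

Constants $C$ depend only on $d$, $C_0$ and, where they occur, the parameters $\delta$ and $p$. We always assume $\mathrm{Pe}\ge C$, and we put
$$\Lambda=\log\frac{\mathrm{Pe}}{h\varepsilon},\qquad \mathbf b=-\mathbf c,\qquad\mathbf b_\tau=\mathbf b+2\kappa\tau,\qquad\sigma_\tau=-\mathbf b\cdot\tau-\kappa|\tau|^2\quad(\tau\in\mathbb R^d).$$
The adjoint operator is $\mathcal L^*=-\kappa\Delta+\mathbf b\cdot\nabla$.

**Lemma 2.3.** If $|\tau|\le2$ and $\sigma_\tau\ge0$, then $\|e^{\tau\cdot(x-x_i)}\psi_i\|_{H^1}\le Cn^2/\kappa$.

*Proof.* We have $e^{\tau\cdot x}\mathcal L^*e^{-\tau\cdot x}=-\kappa\Delta+\mathbf b_\tau\cdot\nabla+\sigma_\tau$. Hence $v=e^{\tau\cdot(x-x_i)}\psi_i$ satisfies
$$\kappa\|\nabla v\|^2+\sigma_\tau\|v\|^2=(e^{\tau\cdot(x-x_i)}v,\phi_i)_\dagger\le C\|v\|_{H^1}.$$
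Now use $\|v\|_{H^1}\le Cn\|\nabla v\|$. ∎

**Lemma 2.4.** There is a constant $C_*$ with the following property. If $\tilde\psi_i\in H_0^1(\Omega)$ and $\|\tilde\psi_i-\psi_i\|_{H^1}\le e^{-C_*\Lambda}$ for all $i$, then the $\tilde\psi_i$ are linearly independent and every basis of their span is $\varepsilon$-optimal.

*Proof.* We have
$$|a(\phi_j,\tilde\psi_i)-M_{ij}|\le Ce^{-C_*\Lambda},\qquad |(f,\tilde\psi_i-\psi_i)|\le e^{-C_*\Lambda}\|f\|.$$
The quantities $N$, $\|\psi_i\|$ and $\|M^{-1}\|\le Cn^2$ are at most $e^{C\Lambda}$. For large $C_*$, a Neumann series shows that the perturbed matrix is invertible and that $\|\tilde u-\mathcal Pu\|\le e^{-\Lambda}\|f\|\le\varepsilon\|f\|$. The solution $\tilde u$ depends only on the span. ∎

## 3 A lower bound for all weighting functions

We construct many sources in one thin slab whose projected solutions are quantitatively independent. Each source emits a narrow beam aimed at one mesh vertex downstream.

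All forms are extended bilinearly to complex functions. The property of being $\varepsilon$-sufficient extends to complex $f$ by taking real and imaginary parts. For a polynomial $P$, let $\|P\|_K$ be the maximum of $|P|$ on the real ball $|\xi|\le K$. We use two elementary facts.

**(F1)** Let $P\neq0$ have degree at most $C$, and let $\xi$ be uniform in the ball $|\xi|\le K$. Then the probability that $|P(\xi)|<t\|P\|_K$ tends to zero with $t$, uniformly in $P$ and $K$. Moreover,
$$|P(\zeta)-P(\xi)|\le C\|P\|_K|\zeta-\xi|/K\qquad\text{for complex }\zeta\text{ with }|\zeta-\xi|\le K.$$
Both claims follow by scaling to $K=1$ and using compactness of $\{\|P\|_1=1\}$.

**(F2)** Fix $\chi\ge0$ with integral one, supported in the unit ball of $\mathbb R^{d-1}$, whose derivatives of order $m$ are bounded by $C^{m+1}m!^2$. If $F$ is holomorphic and $|F|\le1$ on the complex ball of radius $2$, then
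$$\Big|\int\chi(\eta)F(\eta)e^{\mathrm i\eta\cdot y}d\eta\Big|\le Ce^{-\sqrt{|y|}/C}.$$
This follows from Cauchy's estimates and about $\sqrt{|y|}/C$ integrations by parts.

**Lemma 3.1.** Let $\mathcal V_i$ be the set of mesh vertices in the support of $\phi_i$. There are polynomials $Q_i$ and $P_{i,v}$, with degrees and coefficients bounded by $C$, such that
$$Q_i(\zeta)\,(e^{\mathrm i\zeta\cdot x},\phi_i)_\dagger=\sum_{v\in\mathcal V_i}P_{i,v}(\zeta)e^{\mathrm i\zeta\cdot v}\qquad\forall\,\zeta\in\mathbb C^d. \tag{3.1}$$
There is a vertex $z_i\in\mathcal V_i$ such that $\|Q_i\|_K\ge1/C$ and $\|P_{i,z_i}\|_K\ge1/C$ for all $K\ge C$.

*Proof.* Translate so that $x_i=0$. For a simplex $T$,
$$\int_Te^{\mathrm i\zeta\cdot x}dx=d!\,|T|\sum_v\frac{e^{\mathrm i\zeta\cdot v}}{\prod_{v'\ne v}\mathrm i\zeta\cdot(v-v')},$$
where $v,v'$ run over its vertices. Polynomial weights are obtained by differentiating in $\zeta$. Also,
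$$(e^{\mathrm i\zeta\cdot x},\phi_i)_\dagger=(1-\vartheta+\vartheta\,\zeta\cdot\zeta)\int\phi_ie^{\mathrm i\zeta\cdot x}dx.$$
This gives (3.1) with $Q_i(\zeta)=\prod_e(e\cdot\zeta)^{k+1}$. Here $k$ is the polynomial degree, and $e$ runs over the boundedly many edges in the support.

We have $\|\phi_i\|\ge1/C$ and $\|\nabla\phi_i\|+\|\phi_i\|_{L^1}\le C$. By Plancherel's theorem, $|\hat\phi_i|\ge1/C$ on a subset of measure at least $1/C$ of a fixed ball. Remove thin neighbourhoods of the hyperplanes $e^\perp$ from this subset. At any remaining point, both $Q_i$ and the left side of (3.1) have modulus at least $1/C$. Hence so does one of the $P_{i,v}$. ∎

**Theorem 3.2.** Let Assumption 2.1 hold and let $\delta\in(0,1)$. There are $C,\gamma>0$ with the following property. Suppose that
$$\ell_0:=\min\{\mathrm{Pe}^\beta,\ h^{-1},\ \varepsilon^{-\gamma}\}\ge C.$$
Then, for all $\mathbf c$ outside a set of measure at most $\delta$, every $\varepsilon$-sufficient family satisfies
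$$\bar L\ge\frac{h\,\ell_0}{C\log^8\ell_0}.$$
The exceptional set may depend on the trial space and the parameters, but not on the family.

*Proof.* The exponent $\gamma$ is fixed in Step 4. Put
$$\ell=\frac{\ell_0}{\log^8\ell_0},\qquad K=\ell^{1/(d-1)}\log^4\ell,\qquad\rho=t_0\,\ell^{-1/(d-1)},$$
where $t_0$ is a small constant. Then $\kappa K^2\ell\le1$, and $\ell/n$ is small. Write $s(x)=\mathbf c\cdot x$ and $y(x)=x-s(x)\mathbf c$.

*Step 1: choice of directions.* Select at least $n^d/C$ basis functions with disjoint closed supports in $[n/4,3n/4]^d$. Choose $\xi$ uniformly in the ball $|\xi|\le K$, and then $\mathbf c$ uniformly among the unit vectors orthogonal to $\xi$. The vector $\mathbf c$ is uniform on the sphere. Call a selected index $i$ *good* if

- $|Q_i(\xi)|\ge t_0\|Q_i\|_K$ and $|P_{i,z_i}(\xi)|\ge t_0\|P_{i,z_i}\|_K$, and
- $|y(v-z_i)|\ge\rho$ for every mesh vertex $v\ne z_i$ with $|v-z_i|\le3\ell$.

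The second condition fails with probability at most
$$C\sum_{0<|v-z_i|\le3\ell}\Big(\frac{\rho}{|v-z_i|}\Big)^{d-1}\le C\rho^{d-1}\ell=Ct_0^{d-1}.$$
By (F1), we can fix $t_0$ so that each index is good with probability at least $1-\delta/2$. Markov's inequality then shows that, for all $\mathbf c$ outside a set of measure $\delta$, some $\xi\perp\mathbf c$ makes at least half of the selected indices good. Fix such a pair.

*Step 2: beams.* For $\eta$ in the complexification of $\mathbf c^\perp$ with $|\eta|\le2K$, let
$$\lambda(\eta)=\frac{2\kappa\,\eta\cdot\eta}{1+\sqrt{1+4\kappa^2\eta\cdot\eta}},\qquad\zeta(\eta)=\eta+\mathrm i\lambda(\eta)\mathbf c.$$
The function $\lambda$ is holomorphic, is nonnegative for real $\eta$, and satisfies $|\lambda|\le8/\ell$. Since $\kappa\lambda^2+\lambda=\kappa\,\eta\cdot\eta$, we have $\mathcal Le^{\mathrm i\zeta(\eta)\cdot x}=0$.

By (F1) and Lemma 3.1, there is a small constant $\theta$ such that, for good $i$ and $|\eta-\xi|\le2\theta K$,
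$$\Big|\frac{P_{i,v}}{Q_i}(\zeta(\eta))\Big|\le K^C,\qquad\Big|\frac{P_{i,z_i}}{Q_i}(\zeta(\eta))-q_i\Big|\le\frac{|q_i|}2,\qquad|q_i|\ge K^{-C}, \tag{3.2}$$
where $q_i=P_{i,z_i}(\xi)/Q_i(\xi)$. Define
$$U_i(x)=\int_{\mathbf c^\perp}\chi(\eta)\exp\big(\mathrm i\zeta(\xi+\theta K\eta)\cdot(x-z_i)\big)\,d\eta.$$
Then $\mathcal LU_i=0$ in $\mathbb R^d$, and $|U_i|\le C$ where $s(x-z_i)\ge-2\ell$. By (F2),
$$|U_i|+|\partial_sU_i|\le Ce^{-\sqrt{K|y(x-z_i)|}/C}\qquad\text{where }|s(x-z_i)|\le2\ell. \tag{3.3}$$

For $t\in\mathbb R$, let $\mathcal J_t$ be the set of good $i$ with $t+\ell/2\le s(z_i)\le t+\ell$. For $i,j\in\mathcal J_t$, expand $(U_i,\phi_j)_\dagger$ as a sum over $v\in\mathcal V_j$ using (3.1).

The term $v=z_i$ occurs only for $j=i$. By (3.2), its modulus is at least $K^{-C}/2$. Every other vertex that occurs has $|s(v-z_i)|\le2\ell$, and hence $|y(v-z_i)|\ge\rho$. By (3.2) and (F2), it contributes at most $CK^Ce^{-\sqrt{K|y(v-z_i)|}/C}$.

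At most $C\ell$ of these vertices project into any unit ball of $\mathbf c^\perp$. Their contributions therefore form a matrix whose row and column sums are at most
$$CK^C\ell\,e^{-\sqrt{K\rho}/C}\le e^{-(\log\ell)^2/C}.$$
For large $\ell$, the smallest singular value of $[(U_i,\phi_j)_\dagger]_{i,j\in\mathcal J_t}$ is thus at least $\ell^{-C}$.

*Step 3: sources in a slab.* Let $H(s)$ be a smooth step from $0$ on $s\le t$ to $1$ on $s\ge t+1$. For $i\in\mathcal J_t$, put
$$f_i=\mathcal L(HU_i)=(H'-\kappa H'')U_i-2\kappa H'\partial_sU_i.$$
This function is supported in the slab $\Sigma_t=\{t\le s\le t+1\}$. By (3.3), $\int|f_i|\le C$ and $\sum_i|f_i|\le C\ell$. The Cauchy–Schwarz inequality gives
$$\Big\|\sum_i\alpha_if_i\Big\|^2\le C\ell|\alpha|^2. \tag{3.4}$$

Let $u_i$ solve (2.1) with source $f_i|_\Omega$. The difference $u_i-HU_i$ solves the homogeneous equation. Its boundary values are bounded by $C$ and vanish where $s\le t$.

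Fix $j\in\mathcal J_t$ and $x_0\in\operatorname{supp}\phi_j$. With an orthonormal basis $e'_k$ of $\mathbf c^\perp$, consider the barrier
$$B(x)=\sum_{k,\pm}\exp\big((\mathbf c\pm e_k')\cdot(x-x_0)\big),\qquad\mathcal LB=(1-2\kappa)B\ge0.$$
A boundary point with $s(x)>t$ has $s(x-x_0)\ge-2\ell$ and $|x-x_0|\ge n/4$. Since $\ell/n$ is small, $B(x)\ge e^{n/C}$ there. The maximum principle yields $|(u_i-HU_i)(x_0)|\le Ce^{-n/C}$.

On $\operatorname{supp}\phi_j$ we have $H=1$, and $\Delta\phi_j$ is a measure of mass at most $C$. Hence $|(u_i-U_i,\phi_j)_\dagger|\le Ce^{-n/C}$. The resulting matrix perturbation has norm at most $Cn^de^{-n/C}$, and $n\ge\ell$. So the smallest singular value of $[(u_i,\phi_j)_\dagger]$ is also at least $\ell^{-C}$.

*Step 4: counting.* Let $\alpha\neq0$, $f=\sum_i\alpha_if_i$ and $u=\sum_i\alpha_iu_i$. The inverse inequality and the disjointness of the supports give
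$$\sum_{j\in\mathcal J_t}|(u,\phi_j)_\dagger|^2=\sum_{j\in\mathcal J_t}|(\mathcal Pu,\phi_j)_\dagger|^2\le C\|\mathcal Pu\|^2.$$
By Step 3 and (3.4), $\|\mathcal Pu\|>\ell^{-C_1}\|f\|$ for a constant $C_1$ independent of $\gamma$. Take $\gamma=1/C_1$. Then $\|\mathcal Pu\|>\varepsilon\|f\|$, so $f$ is not orthogonal to all members of an $\varepsilon$-sufficient family.

This holds for every $\alpha\ne0$. Therefore at least $|\mathcal J_t|$ members of the family have patches that meet $\Sigma_t$.

The projection of a patch is a union of intervals of length at least $1/C$. The set of $t$ for which the patch of $w_j$ meets $\Sigma_t$ thus has measure at most $C\operatorname{len}(w_j)$. Integrating over $t$ gives
$$C\sum_j\operatorname{len}(w_j)\ge\int|\mathcal J_t|\,dt\ge\frac{\ell\,n^d}{C}.$$
Dividing by $N$ and returning to the original units proves the theorem. ∎

## 4 A matching upper bound on general meshes

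From now on,
$$\ell=\mathrm{Pe}^\beta,\qquad\text{so that}\qquad(\kappa\ell)^{-(d-1)/2}=\ell. \tag{4.1}$$
We reverse the streamwise coordinate and write $s=\mathbf b\cdot x$, so that $s$ increases upstream. The cross-stream component is still $y$.

Let $R=\lceil C'\Lambda\rceil$, where the constant $C'$ is chosen last. A quantity is *negligible* if it is at most $e^{C\Lambda-R/2}$ with $C$ independent of $C'$. For functions, this refers to the $H^1$ norm. For large $C'$, negligible errors satisfy the hypothesis of Lemma 2.4.

**Lemma 4.1.** Let $X_t$ be the space of $\psi\in H_0^1(\Omega)$ with $\mathcal L^*\psi=0$ in $\Omega\cap\{s>t\}$. It has a subspace of codimension at most $C\ell n^{d-1}$ on which
$$\|\nabla\psi\|_{L^2(s>t+\ell)}\le\tfrac12\|\nabla\psi\|_{L^2(s>t-1)}.$$

*Proof.* Let $\eta(s)$ equal $0$ for $s\le t$ and $1$ for $s\ge t+\ell$, and be linear in between. Testing the equation with $\eta^2\psi$ gives
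$$\|\nabla\psi\|^2_{L^2(s>t+\ell)}\le\frac C{\kappa\ell}\|\psi\|^2_{L^2(t<s<t+\ell)}. \tag{4.2}$$

Let $r=\theta\sqrt{\kappa\ell}$, with $\theta$ a small constant. For large $\mathrm{Pe}$, we have $\kappa\le r\le d^{-1/2}$. Tile $\mathbf b^\perp$ by cubes $Q$ of side $r$. By convexity, the set of $s\in(t,t+\ell)$ with $\{s\}\times Q\subset\Omega$ is an interval. Divide it into at most $\lceil\theta^{-2}\rceil$ intervals $I$ of length at most $r^2/\kappa$.

On a box $I\times Q$, let $m(s)=\int_Q\psi\chi_Q\,dy$, where $\chi_Q\in C_c^\infty(Q)$ is a rescaled bump of integral one. The equation gives
$$(m-\kappa m')'=-\kappa\int_Q\nabla_y\psi\cdot\nabla\chi_Q\,dy.$$
Impose the single condition $\int_I(m-\kappa m')\,ds=0$. The Poincaré inequality on $I$ then gives
$$|Q|^{1/2}\|m\|_{L^2(I)}\le C\Big(\frac{|I|\kappa}r+\kappa\Big)\|\nabla\psi\|_{L^2(I\times Q)}\le Cr\|\nabla\psi\|_{L^2(I\times Q)}.$$
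Together with the Poincaré inequality on $Q$, this yields $\|\psi\|_{L^2(I\times Q)}\le Cr\|\nabla\psi\|_{L^2(I\times Q)}$.

Points of the slab that lie in no box are within $\sqrt d\,r$ of $\partial\Omega$. There we use the boundary condition and the Poincaré inequality along normal segments of length $\sqrt d\,r\le1$. Altogether,
$$\|\psi\|_{L^2(t<s<t+\ell)}\le Cr\|\nabla\psi\|_{L^2(s>t-1)}.$$
Insert this in (4.2) and fix $\theta$ small. By (4.1), the number of conditions is at most $C(n/r)^{d-1}\le C\ell n^{d-1}$. ∎

**Theorem 4.2.** Let Assumption 2.1 hold and let $\mathrm{Pe}\ge C$. For every direction $\mathbf c$ and every $\varepsilon\in(0,\frac12]$, there is an $\varepsilon$-optimal family with
$$\bar L\le Ch\,\mathrm{Pe}^\beta\log\frac{\mathrm{Pe}}{h\varepsilon}.$$

*Proof.* Let $B=2R\ell$. If $B\ge n$, the $\psi_i$ themselves suffice. Otherwise, shift $s$ so that $0<s<JB$ on $\Omega$, where $J$ is an integer and $JB\le Cn$.

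Write $\Psi\alpha=\sum_i\alpha_i\psi_i$. Let $E_j$ be the coordinate projection of $\mathbb R^N$ onto the indices with $s(x_i)\le jB$. Let $\chi_0,\dots,\chi_J$ be the piecewise linear partition of unity in $s$ with nodes $0,B,\dots,JB$.

*Step 1: approximating the optimal space.* Lemma 2.3 with $\tau=-\mathbf b$ shows that $\chi_k\Psi(I-E_{k+2})$ is negligible as an operator into $H^1$.

For $\alpha\in\operatorname{ran}E_j$, we have $\Psi\alpha\in X_{jB+C_0}$. Apply Lemma 4.1 $R$ times, advancing by $\ell+1$ each time. This gives a subspace $Z_j\subset\operatorname{ran}E_j$, of codimension at most
$$m_*=CR\ell n^{d-1},$$
on which $\|\nabla\Psi\alpha\|_{L^2(s>(j+2)B)}\le2^{-R}\|\nabla\Psi\alpha\|$. The $L^2$ norm on that region is controlled by integrating along $\mathbf b$ to the boundary. Thus $\chi_k\Psi|_{Z_j}$ is negligible for $k\ge j+3$.

Let $\Pi_j$ be the orthogonal projection of $\mathbb R^N$ onto $Z_j^\perp$. Put $T_j=\Pi_j\cdots\Pi_1$, with $T_j=I$ for $j\le0$, and define
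$$\tilde\Psi=\sum_{k=0}^J\chi_k\Psi\,T_{k-3}E_{k+2}.$$
We have $I-T_{k-3}=\sum_{1\le j\le k-3}(I-\Pi_j)T_{j-1}$, and the $j$th summand is a contraction into $Z_j$. Hence $\Psi-\tilde\Psi$ is negligible. By Lemma 2.4, $\tilde\Psi$ maps every basis of $\mathbb R^N$ to an $\varepsilon$-optimal family.

*Step 2: choosing the basis.* For $1\le j<J$, let
$$K_j=\{\alpha\in\operatorname{ran}E_j:T_j\alpha=0\},\qquad F_j=\ker E_j,$$
and put $K_J=F_0=\mathbb R^N$. The $K_j$ increase and the $F_j$ decrease. By the definition of $\tilde\Psi$,
$$\alpha\in K_j\ \Rightarrow\ \operatorname{supp}\tilde\Psi\alpha\subset\{s\le(j+3)B\},\qquad\alpha\in F_j\ \Rightarrow\ \operatorname{supp}\tilde\Psi\alpha\subset\{s\ge(j-2)B\}.$$
The map $T_j$ sends $\operatorname{ran}E_j$ into $\operatorname{ran}E_j\cap Z_j^\perp$. For $1\le j<J$, it follows that $K_j\cap F_j=\{0\}$ and $\dim K_j+\dim F_j\ge N-m_*$.

Any two chains of subspaces of $\mathbb R^N$ admit a basis that contains a basis of each of their members; this is the Bruhat decomposition. Take such a basis. For each $1\le j<J$, at most $m_*$ of its vectors lie in neither $K_j$ nor $F_j$.

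For a basis vector $\alpha$, let $j_1$ be the largest index with $\alpha\in F_{j_1}$, and let $j_2$ be the smallest with $\alpha\in K_{j_2}$. Then
$$\operatorname{len}(\tilde\Psi\alpha)\le(j_2-j_1-1)B+CB.$$
The number $j_2-j_1-1$ counts the $j$ for which $\alpha$ lies in neither space. The total length is therefore at most $BJm_*+CBN\le CR\ell N$. ∎

Theorems 3.2 and 4.2, together with the trivial bound $\operatorname{len}(w)\le\sqrt d$, give the law stated in the abstract.

**Corollary 4.3.** Let Assumption 2.1 hold. Fix $\delta\in(0,1)$ and $p\ge\beta/\gamma$. Let $\varepsilon=\mathrm{Pe}^{-p}$ and $h\ge\mathrm{Pe}^{-p}$, with $\mathrm{Pe}$ and $1/h$ sufficiently large. For all $\mathbf c$ outside a set of measure at most $\delta$, the least mean length $L_*$ of an $\varepsilon$-optimal family satisfies
$$\frac{\min\{1,h\,\mathrm{Pe}^\beta\}}{C\log^8\mathrm{Pe}}\le L_*\le C\min\{1,h\,\mathrm{Pe}^\beta\}\log\mathrm{Pe}.$$

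Under these hypotheses, once $\kappa\le h^{2d/(d-1)}$ in the original units, the mean length is that of the whole domain up to logarithms.

The variational multiscale method of [9] singles out a particular basis of $V^\dagger$. Its members are $w_i^{\rm vms}=\phi_i+w_i'$, where $w_i'\in\ker\mathcal P$ is determined by
$$a(v',\phi_i+w_i')=0\qquad\forall\,v'\in\ker\mathcal P.$$
Equivalently, $w_i^{\rm vms}$ is the unique element of $V^\dagger$ with $\mathcal Pw_i^{\rm vms}=\phi_i$.

**Corollary 4.4.** Let Assumption 2.1 hold. Fix $\delta\in(0,1)$ and $p\ge1$, and let $\mathrm{Pe}^{-p}\le h\le\mathrm{Pe}^{-\beta}$ with $\mathrm{Pe}\ge C$. For all $\mathbf c$ outside a set of measure at most $\delta$, an estimate
$$\|w_i^{\rm vms}\|_{L^2(|x-x_i|>r)}\le\mathrm{Pe}^pe^{-r/r_0}\qquad\forall\,i,\ \forall\,r>0$$
can hold only if $r_0\ge h\,\mathrm{Pe}^\beta/(C\log^9\mathrm{Pe})$.

*Proof.* Write $\mathcal P\psi_j=\sum_iB_{ji}\phi_i$. Then $\psi_j=\sum_iB_{ji}w_i^{\rm vms}$. By Lemma 2.3 and the bound on $M^{-1}$, $|B_{ji}|\le\mathrm{Pe}^C$.

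Restrict each $w_i^{\rm vms}$ to the ball of radius $Cr_0\log\mathrm{Pe}$ about $x_i$. For large $C$, the restrictions span each $\psi_j$ to within any prescribed power of $1/\mathrm{Pe}$ in $L^2$. They are then $\varepsilon$-sufficient with $\varepsilon=\mathrm{Pe}^{-\beta/\gamma}$, and Theorem 3.2 applies. ∎

**Remark 4.5.** Corollary 4.4 includes the $H^1_0$ projector. It is compatible with the attenuation observed in [9] at moderate accuracy. It shows that this attenuation cannot in general be exponential decay at a Péclet-independent rate.

**Remark 4.6.** Theorem 4.2 controls neither the cross-stream width of the supports nor the conditioning of the basis. The next section addresses both on uniform meshes.

## 5 Explicit weighting functions on uniform meshes

Let $n$ be an integer. We call $\bar V$ *uniform* if it is a continuous Lagrange space on the Cartesian grid, or on a triangulation that divides every cell in the same way. We use the nodal basis, with nodes $x_i$. For $\nu\in\mathbb Z^d$ with $x_i+\nu\in\Omega$, we write $\phi_{i+\nu}=\phi_i(\cdot-\nu)$.

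### 5.1 The formula

Let
$$\Gamma_t^{\mathbf v}(x)=(4\pi\kappa t)^{-d/2}e^{-|x-t\mathbf v|^2/(4\kappa t)},\qquad S(\zeta)=\kappa\,\zeta\cdot\zeta+\mathrm i\,\mathbf b\cdot\zeta.$$
Thus $S$ is the symbol of $\mathcal L^*$. For $\nu\ne0$, put
$$g_\nu=\int_0^\infty\Gamma_t^{\mathbf b}(\nu)\frac{dt}t=\frac{2\,e^{\mathbf b\cdot\nu/(2\kappa)}}{(4\pi\kappa|\nu|)^{d/2}}K_{d/2}\Big(\frac{|\nu|}{2\kappa}\Big),$$
where $K_{d/2}$ is the modified Bessel function. Assume that no component of $\mathbf b$ vanishes, and let $\mathcal C=\{\nu\in\mathbb Z^d:\nu_jb_j\ge0\ \forall j\}$ be the upstream orthant. Define
$$\mathcal D(\zeta)=\sum_{\nu\in\mathcal C}D_\nu e^{-\mathrm i\nu\cdot\zeta}:=\exp\Big(-\sum_{\nu\in\mathcal C\setminus\{0\}}g_\nu e^{-\mathrm i\nu\cdot\zeta}\Big). \tag{5.1}$$
Each $D_\nu$ is a finite sum of products of the $g_\nu$. It depends on neither the trial space nor the norm. For $d=1$, we get $g_\nu=1/|\nu|$ on $\mathcal C\setminus\{0\}$, and (5.1) is a two-point difference.

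The interior weighting functions will be truncations of the functions $W_i$ given by
$$\hat W_i(\xi)=\frac{\mathcal D(\xi)}{S(\xi)}\,(1-\vartheta+\vartheta|\xi|^2)\,\hat\phi_i(\xi), \tag{5.2}$$
where $\hat v(\xi)=\int ve^{-\mathrm i\xi\cdot x}dx$. They are localized because $\mathcal D$ cancels the complex zeros of $S$ near $\mathbb R^d$.

### 5.2 Theoretical analysis

For $\frac12\le|\mathbf v|\le2$, define
$$\mathcal M(\mathbf v,\sigma)=\sum_{\nu\ne0}\int_0^\infty e^{-\sigma t}\Gamma^{\mathbf v}_t(\nu)\frac{dt}t,\qquad\mathcal N(\mathbf v)=\sup_{\xi\in\mathbb R^d}\sum_{k\in\mathbb Z^d}\big|1+\ell\kappa|\xi_k|^2+\mathrm i\ell\,\mathbf v\cdot\xi_k\big|^{-2d},$$
where $\xi_k=\xi+2\pi k$.

**Lemma 5.1.** Let $\mathbf v$ be uniform on a sphere centred at the origin, of radius in $[\frac12,2]$. Then
$$\mathbb E\,\mathcal M(\mathbf v,\sigma)\le C\log(2/\sigma)\quad(0<\sigma\le1),\qquad\mathbb E\,\mathcal N(\mathbf v)\le C.$$

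*Proof.* Put $v_\sigma=(|\mathbf v|^2+4\kappa\sigma)^{1/2}$. The term of $\mathcal M$ with index $\nu$ equals
$$2\Big(\frac{v_\sigma}{4\pi\kappa|\nu|}\Big)^{d/2}e^{\mathbf v\cdot\nu/(2\kappa)}K_{d/2}\Big(\frac{v_\sigma|\nu|}{2\kappa}\Big).$$
Since $K_{d/2}(z)\le Cz^{-1/2}e^{-z}$ for $z\ge\frac14$, this is at most
$$C\kappa^{-\frac{d-1}2}|\nu|^{-\frac{d+1}2}\,e^{-\sigma|\nu|/3}\exp\Big(-\frac{|\mathbf v||\nu|-\mathbf v\cdot\nu}{2\kappa}\Big). \tag{5.3}$$
The last factor has mean at most $C(\kappa/|\nu|)^{(d-1)/2}$. Summing $C|\nu|^{-d}e^{-\sigma|\nu|/3}$ proves the first bound.

The function $(1+\ell\kappa|\xi|^2+\mathrm i\ell\,\mathbf v\cdot\xi)^{-1}$ is the Fourier transform of $\int_0^\infty e^{-t}\Gamma^{\mathbf v}_{\ell t}\,dt\ge0$. Its modulus to the power $2d$ is therefore also the transform of a nonnegative function. So the continuous periodic sum defining $\mathcal N$ has nonnegative Fourier coefficients, and it is largest at $\xi=0$.

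For $k\ne0$, we have $\Pr(|\mathbf v\cdot k|\le t)\le Ct/|k|$. Consequently,
$$\mathbb E\,\mathcal N\le1+C\sum_{k\ne0}\frac{(1+\ell\kappa|k|^2)^{1-2d}}{\ell|k|}\le1+\frac C\ell(\kappa\ell)^{-(d-1)/2}.$$
This is bounded by (4.1). ∎

**Lemma 5.2.** Suppose that $|b_j|\ge b_0>0$ for all $j$, and that $\kappa$ is small in terms of $b_0$. Let
$$\mathcal U=\{\tau\in\mathbb R^d:|\tau|<2,\ \sigma_\tau>-2/\ell\}.$$
Then $\mathcal D$ and $\mathcal D/S$ extend holomorphically to $\mathbb R^d+\mathrm i\,\mathcal U$. At $\zeta=\xi+\mathrm i\tau$, they satisfy
$$|\mathcal D|+\kappa(1+|\xi|^2)\,|\mathcal D/S|\le C\exp\big(C\mathcal M(\mathbf b_\tau,1/\ell)+C\mathcal N(\mathbf b_\tau)\big). \tag{5.4}$$

*Proof.* The set $\mathcal U$ is convex, and
$$e^{\tau\cdot x}\Gamma_t^{\mathbf b}(x)=e^{-\sigma_\tau t}\Gamma_t^{\mathbf b_\tau}(x),\qquad S(\xi+\mathrm i\tau)=\kappa|\xi|^2+\mathrm i\,\mathbf b_\tau\cdot\xi+\sigma_\tau. \tag{5.5}$$
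First take $\tau\in\mathcal U$ with $\sigma_\tau>0$. Then (5.1) and all the sums below converge absolutely.

Let $\omega=4/\ell$ and $\varrho(u)=e^{-u}\sum_{m\ge2d}u^m/m!$. Split the integrals $g_\nu$ using $1=(1-\varrho(\omega t))+\varrho(\omega t)$. Poisson summation gives
$$\sum_\nu\Gamma^{\mathbf b}_t(\nu)e^{-\mathrm i\nu\cdot\zeta}=\sum_ke^{-tS(\zeta+2\pi k)}.$$
Termwise integration gives
$$\int_0^\infty\varrho(\omega t)e^{-tS(\zeta+2\pi k)}\frac{dt}t=\sum_{m\ge2d}\frac{X_k^m}m,\qquad X_k=\frac\omega{\omega+S(\zeta+2\pi k)}.$$
With the Weierstrass factor $\mathcal E(X)=(1-X)\exp\big(\sum_{m=1}^{2d-1}X^m/m\big)$, we obtain
$$\mathcal D(\zeta)=e^{A_0+A_1(\zeta)-A_2(\zeta)}\prod_{k\in\mathbb Z^d}\mathcal E(X_k), \tag{5.6}$$
where
$$A_0=\int_0^\infty\varrho(\omega t)\Gamma_t^{\mathbf b}(0)\frac{dt}t,\qquad A_1=\sum_{\nu\notin\mathcal C}g_\nu e^{-\mathrm i\nu\cdot\zeta},\qquad A_2=\sum_{\nu\ne0}e^{-\mathrm i\nu\cdot\zeta}\int_0^\infty(1-\varrho(\omega t))\Gamma_t^{\mathbf b}(\nu)\frac{dt}t.$$

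We now bound the factors of (5.6) for every $\tau\in\mathcal U$.

- Since $\varrho(u)\le u^{2d}$, we have $A_0\le C\omega^{2d}\kappa^d\le C$.
- For $\nu\notin\mathcal C$, we have $|\nu|-\mathbf b\cdot\nu\ge b_0^2|\nu|/2$. The bound (5.3), which also holds for $\sigma=0$, gives $|A_1|\le1$ for small $\kappa$.
- Since $1-\varrho(u)\le Ce^{-3u/4}$, (5.5) gives $|A_2|\le C\mathcal M(\mathbf b_\tau,1/\ell)$.
- By (5.5), $|X_k|\le2$ and $\sum_k|X_k|^{2d}\le C\mathcal N(\mathbf b_\tau)$. Also, $|\mathcal E(X)-1|\le C|X|^{2d}$ for $|X|\le2$.

The sums and the product converge locally uniformly. Hence (5.6) continues $\mathcal D$ and bounds it as claimed. Finally,
$$\frac{\mathcal E(X_0)}{S(\zeta)}=\frac1{\omega+S(\zeta)}\exp\Big(\sum_{m=1}^{2d-1}\frac{X_0^m}m\Big),\qquad|\omega+S(\zeta)|\ge\kappa(1+|\xi|^2).$$
This proves the claims for $\mathcal D/S$. ∎

**Theorem 5.3.** Let $\bar V$ be uniform and satisfy Assumption 2.1. Let $\delta\in(0,1)$ and $\mathrm{Pe}\ge C$. For all $\mathbf c$ outside a set of measure at most $\delta$, and every $\varepsilon\in(0,\frac12]$, there is an $\varepsilon$-optimal family $\tilde w_1,\dots,\tilde w_N$ with the following properties.

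1. Unless $x_i$ lies within $Ch\Lambda$ of the outflow boundary, $\tilde w_i$ is supported in a cylinder around the streamline through $x_i$, of radius $Ch\Lambda$ and length $Ch\,\mathrm{Pe}^\beta\Lambda$.
2. If $\operatorname{dist}(x_i,\partial\Omega)\ge Ch\,\mathrm{Pe}^\beta\Lambda$, then $\tilde w_i$ is a smooth truncation of the function (5.2).
3. The matrix $[a(\phi_j,\tilde w_i)]$ has condition number at most $h^{-C}$.

In particular, $\bar L\le Ch\,\mathrm{Pe}^\beta\Lambda$.

*Proof.* *Step 1: choice of directions.* Let $\mathbf b,e_2',\dots,e_d'$ be a uniformly random orthonormal frame, and put
$$\mathcal W=\{\mathbf b/\ell,\ -\mathbf b,\ \pm e_2',\dots,\pm e_d'\}\subset\mathcal U,\qquad\tau_0=-\mathbf b/n.$$
For each of these $\tau$, the vector $\mathbf b_\tau$ is uniform on a sphere. By Lemma 5.1 and Markov's inequality, with probability at least $1-\delta$ we have $\min_j|b_j|\ge b_0=1/C$ and
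$$\mathcal M\big(\mathbf b_{\tau_0},\tfrac1{2n}\big)\le C\log n,\qquad\mathcal M(\mathbf b_\tau,1/\ell)+\mathcal N(\mathbf b_\tau)\le C\log\mathrm{Pe}\quad\forall\,\tau\in\mathcal W.$$
Fix such a frame. After reflections, we may assume $b_j>0$ for all $j$. The outflow faces are then those on which a coordinate vanishes.

*Step 2: decay.* For fixed $\kappa$, the right side of (5.4) is bounded on $\mathcal U$. We may therefore shift contours, both in the Fourier coefficients of $\mathcal D$ and in (5.2). This gives
$$|D_\nu|e^{\tau\cdot\nu}\le\mathrm{Pe}^C,\qquad\|e^{\tau\cdot(x-x_i)}W_i\|_{H^1(\mathbb R^d)}\le\mathrm{Pe}^C\qquad\forall\,\tau\in\mathcal W.$$
Let $Z=\{x:\tau\cdot x<R\ \ \forall\tau\in\mathcal W\}$. This is a tube of length $(\ell+1)R$ and width $2R$. The function $W_i$ is negligible outside $x_i+Z$. Since $\max_{\tau\in\mathcal W}\tau\cdot\nu\ge|\nu|/(\sqrt d\,\ell)$, the sum $\sum_{\nu\notin Z}|D_\nu|$ is negligible too. By (5.2),
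$$\mathcal L^*W_i=\sum_{\nu\in\mathcal C}D_\nu\,(1-\vartheta-\vartheta\Delta)\phi_i(\cdot-\nu)\qquad\text{in }\mathbb R^d. \tag{5.7}$$

*Step 3: an exact change of basis.* Let $C_2=\sqrt d+3$. Let $\mathcal I$ be the set of nodes whose coordinates all lie in $[C_2R,\ n-C_2\ell R]$. Define
$$w_i=\sum_{\nu\in\mathcal C,\ x_i+\nu\in\Omega}D_\nu\psi_{i+\nu}\quad(i\in\mathcal I),\qquad w_i=\psi_i\quad(i\notin\mathcal I).$$
Thus $w=\mathbf D\psi$ for a block triangular matrix $\mathbf D$.

Let $D'_\nu$ be the coefficients obtained by reversing the sign in the exponent of (5.1). Then $|D_\nu|\le D'_\nu$. Since $\sigma_{\tau_0}\ge1/(2n)$,
$$\sum_\nu D'_\nu e^{\tau_0\cdot\nu}\le\exp\mathcal M\big(\mathbf b_{\tau_0},\tfrac1{2n}\big)\le n^C.$$
So $|D_\nu|\le D'_\nu\le n^C$ whenever $|\nu|\le\sqrt d\,n$.

Suppose that $\nu,\nu'\in\mathcal C$ and that $i$ and $i+\nu+\nu'$ lie in the box $\mathcal I$. Then $i+\nu$ lies in $\mathcal I$ as well. Hence the inverse of the $\mathcal I\times\mathcal I$ block of $\mathbf D$ has exactly the entries $D'_\nu$. It follows that $\|\mathbf D\|+\|\mathbf D^{-1}\|\le n^C$.

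*Step 4: truncation.* There are three kinds of nodes.

If $i\in\mathcal I$, the unit neighbourhood of $x_i+Z$ lies in $\Omega$. Let $\tilde w_i$ be $W_i$ times a smooth cutoff that equals one on $x_i+Z$ and is supported in this neighbourhood. By (5.7) and Step 2, $\mathcal L^*(\tilde w_i-w_i)$ is negligible in $H^{-1}(\Omega)$. The inverse of $\mathcal L^*$ has norm at most $Cn^2/\kappa$, so $\tilde w_i-w_i$ is negligible.

Next, suppose that the $j$th coordinate of $x_i$ exceeds $n-C_2\ell R$. Let $e_j$ be the $j$th coordinate vector. Apply Lemma 2.3 with $\tau=-\mathbf b$ and with $\tau=-e_j/\ell\pm e'_k$. The latter choices are admissible because $\sigma_\tau\ge b_0/\ell-4\kappa\ge0$. On $\Omega$ we have $e_j\cdot(x-x_i)\le C_2\ell R$. Thus $\psi_i$ is negligible outside the set
$$\{x\in\Omega:\ \mathbf b\cdot(x-x_i)\ge-R,\ \ |e_k'\cdot(x-x_i)|\le(C_2+1)R\ \ \forall k\}.$$
Since $b_j\ge b_0$, this set lies in a cylinder of length $C\ell R$ and radius $CR$. Let $\tilde w_i$ be a smooth truncation of $\psi_i$ to its unit neighbourhood.

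Every remaining node lies within $C_2R$ of the outflow boundary. For these we take $\tilde w_i=\psi_i$. There are at most $CRn^{d-1}$ of them, so they add at most $CR$ to the mean length.

By Step 3, $\mathbf D^{-1}\tilde w-\psi$ is negligible. Lemma 2.4 shows that the family is $\varepsilon$-optimal. Its stiffness matrix differs negligibly from $\mathbf DM$, which gives the bound on the condition number. ∎

## 6 Conclusion

For constant-coefficient advection–diffusion on a cube, we have determined how far optimal weighting functions must reach along the flow. Under the hypotheses of Corollary 4.3, and up to logarithms:

- The least mean length is $\min\{1,h\,\mathrm{Pe}^{(d-1)/(d+1)}\}$ for most flow directions. It is the same for the $L^2$ and $H^1$ norms.
- No choice of basis, additional weighting functions or nonlinear decoder can reduce the total length. This limits every localized version of PG-VarMiON that aims at this accuracy.
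- For uniform Lagrange spaces, the length is attained by the single lattice filter (5.1), which is independent of the polynomial degree and of the norm.

Several questions remain open. We have not found the best exponent $\gamma$, so the dependence on a moderate tolerance is not determined. The lower bound says nothing about the exceptional directions, which may include those aligned with the mesh. Thin supports and polynomial conditioning are proved only on uniform meshes. Variable velocity fields, in particular those with closed streamlines, are not covered.
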